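# Limits on fast oscillations and fast detection in networks of integrate-and-fire neurons with low firing rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how noise limits the speed of networks of leaky integrate-and-fire neurons driven by independent white noises. Brunel and Hakim found that a small global oscillation of frequency $\omega$ appears at an inhibition strength $G$ proportional to $\sqrt\omega$. They asked whether such oscillations can turn slowly firing neurons into a fast detector.

In their mean-field model, at high frequency and in the fluctuation-driven regime, we prove that every periodic oscillation requires $G\ge(1-H-o(1))\sqrt\omega/4$, where $H$ is the recurrent share of the input variance. This holds for any amplitude and any distribution of synaptic times. At $H=0$ it is within a factor $2\sqrt2$ of their threshold.

We then consider $N$ neurons with arbitrary delayed, current-based coupling, in any statistically stationary regime of mean rate $\nu$, oscillatory or not. At high frequency, their signal-to-noise ratio for a weak modulation of the mean input is at most $20+o(1)$ times that of uncoupled neurons. For large $N$, detecting a fixed step in the mean input takes a time at least of order $(N\nu)^{-1/2}$, and no such network is more than five times faster than uncoupled neurons. An imposed rhythm of shunting inhibition escapes this bound. It gains a factor of order $\sqrt{\log N}$, which is optimal.

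## 1 Introduction

During fast hippocampal rhythms, many cells fire irregularly and skip most cycles (Csicsvari et al 1998, Fisahn et al 1998). Brunel and Hakim (1999), hereafter BH, reproduced this behavior in a sparse inhibitory network of integrate-and-fire (IF) neurons. Their analysis contains a square root law: the inhibition needed to destabilize the stationary state grows as the square root of the frequency of the emerging oscillation. They explained it heuristically by the masking of fast inputs by noise. They also left open whether fast oscillations could be used to obtain a fast detector from slowly firing neurons.

Later work on the onset of these oscillations has relied mainly on expansions around the stationary state (Brunel 2000, Brunel and Wang 2003, Cáceres et al 2025). Such expansions cannot exclude a large oscillation far below the linear threshold. Nonlinear results exist for weak coupling (Cáceres et al 2019), for very long delays (Rieutord and Salort 2026) and for instantaneous inhibition, where a comparison argument gives global relaxation (Bhattacharya 2026). We know of no nonlinear lower bound on the coupling that grows with the frequency.

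There are several reasons to expect recurrent connections to help detection. Strong feedback accelerates the population response (van Vreeswijk and Sompolinsky 1996), inhibition reduces the noise in the population activity (Mar et al 1999, Spiridon and Gerstner 1999), and efficiently coding networks oscillate (Chalk et al 2016). The response of uncoupled IF neurons is known (Brunel et al 2001, Lindner and Schimansky-Geier 2001), as is the Fisher information of networks with escape noise (Toyoizumi et al 2006). For arbitrary networks with diffusive noise, the fluctuation-response inequality (Dechant and Sasa 2020) gives a bound that ignores the firing rate. Bounds on communication protocols (Braverman et al 2016, Barnes et al 2019) allow any feedback and are the closest to our approach. However, they count bits rather than spikes, which costs a diverging logarithm.

Our aim is to determine:

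- i) whether a large amplitude, or a well chosen distribution of synaptic times, can overcome the square root law;
- ii) whether any connectivity or collective state lets slowly firing neurons signal a change much faster than uncoupled ones.

For current-based synapses and white noise, we show that only a constant factor can be gained. The first question is treated in the fluctuation-driven mean-field model, and the answer is informative when a fixed part of the noise is external. The second is treated in finite networks, with no approximation of the recurrent input. We then show that shunting inhibition changes the answer to the second question, and by how much. The proofs are given in the appendices.

## 2 Description of the networks

Time is measured in units of the membrane time constant. A neuron fires when its potential reaches or exceeds $\theta$, and is immediately reset to $V_r<\theta$.

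### 2.1 The mean-field model

In the model of BH, each neuron has $C$ inhibitory inputs of strength $J$, and

$$dV=(-V+\mu(t))\,dt+\sigma(t)\,dW,\qquad \mu=\mu_{ext}-CJ\tilde\nu,\qquad \sigma^2=\sigma_{ext}^2+CJ^2\tilde\nu .$$

Here $\tilde\nu(t)=\int\nu(t-\delta)\Pr(d\delta)$, where $\nu(t)$ is the firing rate and $\Pr$ is any distribution of synaptic times.

A *periodic solution* is a continuous rate $\nu(t)\ge0$, of period $T=2\pi/\omega$ and mean $\nu_0>0$, which the neurons reproduce:

$$\nu(t)=\int_{-\infty}^t f(t|t')\,\nu(t')\,dt' . \tag{1}$$

The kernel $f(t|t')$ is the density of the next spike after a spike at $t'$. Eq. (1) is the usual integral form of the Fokker-Planck equation (Gerstner 2000).

Let $\mu_0$ and $\sigma_0^2$ be the time averages of $\mu$ and $\sigma^2$. Following BH, we put

$$G=\frac{CJ\nu_0}{\sigma_0},\qquad H=\frac{CJ^2\nu_0}{\sigma_0^2},\qquad y=\frac{V-\mu_0}{\sigma_0},\qquad n=\frac{\tilde\nu}{\nu_0}-1,$$

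so that

$$dy=(-y-Gn(t))\,dt+\sqrt{1+Hn(t)}\,dW. \tag{2}$$

The rescaled threshold and reset are $y_\theta$ and $y_r$. We allow any $G\ge0$ and $0\le H\le1$ in Eq. (2). The case $H=0$ is that of dominant external noise.

### 2.2 Finite networks with arbitrary coupling

With potentials in units of $\sigma_{ext}$, we consider $N$ neurons obeying

$$dV_i=-V_i\,dt+dU_i+\epsilon h(t)\,dt+dW_i . \tag{3}$$

The $W_i$ are independent Brownian motions, and the signal $\epsilon h$ vanishes before time $0$. The cumulated input $U_i$ is right-continuous and locally of bounded variation. Its increments up to time $t$ can be any measurable function of

- the spikes of the network up to time $t-\delta_0$, for some $\delta_0>0$;
- an external process $\mathcal E$, independent of the $W_i$.

This covers any graph, weights of any size and sign, any synaptic kinetics, spike-dependent plasticity and imposed rhythms. No bound will depend on $\delta_0$.

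We suppose that, without the signal, the network has been running since $t=-\infty$. Noise increments after any time $a$ are independent of the history $\mathcal F_a$, in which we include $\mathcal E$. Our only assumption on the activity is

$$E[\text{number of spikes in an interval of length }L]\le N\nu L\quad\text{for every interval.} \tag{4}$$

Every statistically stationary regime with population-averaged rate $\nu$ satisfies (4). This includes an oscillation of any amplitude whose phase is unrelated to the onset of the signal. No constraint is placed on the rate once the signal is present. Unless stated otherwise, $P$ and $E$ refer to $\epsilon=0$.

## 3 An analysis of the limits set by noise

We begin with heuristic estimates. In the stationary state, the density of potentials vanishes linearly at threshold. During a short time $\Delta$, only neurons within about $\sqrt\Delta$ of threshold can fire. An input $\epsilon$ moves them by $\epsilon\Delta$, so it changes the spike count by a relative amount $\epsilon\sqrt\Delta$. For the recurrent input, $\epsilon=Gn$, and a modulation can sustain itself only if $G\sqrt T\gtrsim1$. This is the estimate of BH. For an external step, the change must exceed the relative fluctuation $(N\nu\Delta)^{-1/2}$ of the count, which gives $\Delta\gtrsim1/(\epsilon\sqrt{N\nu})$.

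Both estimates assume a nearly stationary density. A strong oscillation could invalidate them, by gathering neurons just below threshold or by letting only the most strongly excited ones fire. The following results do not make this assumption.

### 3.1 Inhibition needed for a fast oscillation

**Theorem 1.** *For every $M\ge1$ there is a constant $K_M$ with the following property. For any distribution of synaptic times, any nonconstant periodic solution with $|y_\theta|,|y_r|\le M$ and $y_\theta-y_r\ge1/M$ satisfies*

$$H+\frac{4G}{\sqrt\omega}\ \ge\ 1-\frac{K_M}{\sqrt\omega}. \tag{5}$$

The conditions on $y_\theta$ and $y_r$ define the fluctuation-driven regime. At $H=0$, Eq. (5) gives $G\ge(1-o(1))\sqrt\omega/4$, while the oscillation computed by BH appears at $G\simeq\sqrt{\omega/2}$. At a given high frequency, their threshold can therefore be lowered by at most a factor $2\sqrt2$.

The proof is in Appendix A. A change of variables turns the modulated input into a moving threshold, which is then enclosed between two fixed ones.

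### 3.2 Transmission of a fast periodic signal

We take $h(t)=\cos(\Omega t-\alpha)$ on $[0,D]$, where $D$ is a multiple of $\pi/\Omega$. The phase $\alpha=\arctan(1/\Omega)$ is chosen so that the signal causes no transient in the potential.

**Theorem 2.** *There is an absolute constant $K$ such that, for any network (3) satisfying (4), any $\Omega\ge\pi$, and any function $R$ of the spikes up to time $D$ with finite nonzero variance,*

$$\frac{\left(dE_\epsilon R/d\epsilon\right)^2_{\epsilon=0}}{D\,\mathrm{Var}\,R}\ \le\ N\nu\left[\frac{20}{\Omega}+K\,\frac{\log(2+\Omega/\nu)}{\Omega^2}\right]. \tag{6}$$

For an uncoupled neuron with constant drive, the rate response has amplitude asymptotic to $\epsilon\nu\sqrt{2/\Omega}$ as $\Omega\to\infty$ (BH, Brunel et al 2001, Lindner and Schimansky-Geier 2001), and the spike train spectrum tends to $\nu$. Taking for $R$ the Fourier component of the population activity in phase with this response, the left side of (6) approaches $(1+o(1))N\nu/\Omega$ for large $D$. Coupling thus gains at most a factor $20+o(1)$, even if the network is designed anew for each frequency.

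The main step (Appendix B) shows that the noise received in a short window $\Delta$ containing a spike is of order $\sqrt\Delta$ in mean square. For a constant drive, this square root behavior is known from the spike-triggered average (Paninski 2006). We show that no additive feedback can make it larger. The reason is that a large recent depolarization could have been spread over a longer past, at a much smaller cost in probability. It would then have produced a spike at least as early, and such spikes would violate (4).

### 3.3 Detection of a step

We now take $h=1$ for $t>0$. A network *detects the step within time $\Delta$* if some test, based on $\mathcal E$ and all spikes up to time $\Delta$, has false alarm and miss probabilities both at most $1/4$.

**Theorem 3.** *Fix $\epsilon,\nu>0$, $\theta$ and $V_r$. For all large $N$:*

*(a) no network (3) satisfying (4) detects the step within time $0.26/(\epsilon\sqrt{N\nu})$;*

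*(b) uncoupled neurons of stationary rate $\nu$ detect it within time $1.3/(\epsilon\sqrt{N\nu})$.*

The test in (b) only counts the neurons that fire. Part (a) allows any decoder, and the network may depend on $N$ and $\epsilon$. For this class of neurons, the question of BH has a negative answer: oscillations cannot shorten detection by more than a factor five. The proofs are in Appendices C and D.

## 4 Extensions

### 4.1 Effect of several populations

Consider finitely many excitatory or inhibitory populations, each satisfying the conditions of Theorem 1 on $y_\theta$ and $y_r$. Population $a$ has rescaled mean input $\sum_bG_{ab}n_{ab}$ and variance $1+\sum_bH_{ab}n_{ab}$, with $H_{ab}\ge0$. Here $n_{ab}$ is the relative rate modulation of population $b$, averaged over an arbitrary distribution of synaptic times.

In any nonconstant periodic solution, some population $a$ satisfies (5) with $G=\sum_b|G_{ab}|$ and $H=\sum_bH_{ab}$. Indeed, choose the population with the largest discrepancy $Y$, as defined in Appendix A. Its input modulations have integrals over arcs bounded by $GY$ and $HY$, which is the only way the feedback enters the proof.

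### 4.2 Effect of shunting inhibition

An additive input translates the distribution of potentials, whereas a conductance also compresses it. We model a strong shunting rhythm by returning all potentials to $V_r$ at regular intervals, with a uniformly random phase that is part of $\mathcal E$. This is the limit of brief, large conductance pulses with reversal potential $V_r$.

We also consider *general units*. Their spikes are any causal function of their own noisy input $dW_i+\epsilon h\,dt$, of $\mathcal E$, and of the delayed spikes of the network. They include the shunted neurons.

**Theorem 4.** *Fix $\epsilon,\nu>0$, $\theta$ and $V_r$. For all large $N$:*

*(a) no network of general units satisfying (4) detects the step within time $1/(\epsilon\sqrt{N\nu\log N})$;*

*(b) IF neurons with a suitable constant drive and imposed shunting rhythm, both depending on $N$, satisfy (4) and detect it within time $3/(\epsilon\sqrt{N\nu\log N})$.*

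In this construction each neuron fires on a vanishing fraction of the cycles. The shunt erases old noise, so each spike reports an exceptionally large recent input.

## 5 Conclusion

The masking argument of BH holds well beyond the neighborhood of the stationary state. Up to constant factors, it gives the inhibition needed for a fast periodic oscillation of any amplitude, when a fixed part of the noise is external. It also gives the best speed of detection by networks with current-based synapses. A fast rhythm can improve the order of the detection time if it erases the membrane potential, but only by $\sqrt{\log N}$.

We have not found the best constants. In particular, it remains open whether the threshold of BH is exactly optimal at $H=0$. Theorem 1 says nothing about aperiodic activity or about $H=1$. The other theorems concern white noise and signals in the mean input. Filtered noise and signals in the variance are known to give faster responses (Brunel et al 2001, Lindner and Schimansky-Geier 2001), and would need a separate analysis.

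## Appendix

## A Periodic solutions of arbitrary amplitude

In this appendix, constants in $O(\cdot)$ depend only on $M$. Note that $4/\sqrt\omega=\sqrt{8T/\pi}$. We may assume that $T$ is small and that $H+G\sqrt{8T/\pi}<1$, since otherwise (5) is immediate for $K_M$ large. Thus $H<1$ and $G=O(T^{-1/2})$.

For a signed measure $\lambda$ of zero mass on the circle $\mathbb R/T\mathbb Z$, let $\|\lambda\|=T\sup_I|\lambda(I)|$, where $I$ runs over arcs. Let $u$ be the uniform law. By Eq. (1), the law of spike phases $\rho(dt)=\nu(t)dt/(\nu_0T)$ is preserved from one spike to the next. Its discrepancy $Y=\|\rho-u\|$ satisfies $0<Y\le T$. Since $n$ is an average of translates of $\nu/\nu_0-1$,

$$\Big|\int_I n\,dt\Big|\le Y\quad\text{for every arc }I. \tag{7}$$

### A.1 Change of variables

Let $m$ and $v$ be the periodic solutions of

$$\dot m=-m-Gn,\qquad \dot v=-2v+2(1+Hn).$$

Their means are $0$ and $1$, and $v>0$. Write $\operatorname{osc}$ for maximum minus minimum. Integrating between extrema and using (7) gives

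$$\operatorname{osc}m\le\frac{GY}{1-T},\qquad \operatorname{osc}v\le\frac{2HY}{1-2T}.$$

Put $s=t+\frac12\log v(t)$ and $Z=(y-m)/\sqrt v$. Then $\dot s=(1+Hn)/v>0$. Between spikes, $Z$ is a standard Ornstein-Uhlenbeck process in the time $s$, that is, $dZ=-Z\,ds+dB$. Its threshold and reset are the periodic curves

$$b=\frac{y_\theta-m}{\sqrt v},\qquad r=\frac{y_r-m}{\sqrt v}.$$

Their oscillations are at most some $\eta=(G+O(1))Y$, and they stay within $O(\sqrt T)$ of $y_\theta$ and $y_r$. For small $T$, their extreme values therefore satisfy $|b_\pm|,|r_\pm|\le M+1$ and $b_--r_+\ge1/(2M)$.

Let $\rho'$ be the law of spike phases in the time $s$, and $Y'=\|\rho'-u\|$. The time change maps arcs to arcs and alters their lengths by at most $\frac12\operatorname{osc}\log v$. Hence

$$|Y-Y'|\le(1+O(T))HY. \tag{8}$$

### A.2 Two passage time estimates

*Nearby levels.* Let $\zeta$ be the passage time of $Z$ from $x$ to $x'$, where $0\le x'-x\le\eta$ and $|x'|\le c=M+1$. Write $Z_s=e^{-s}(x+\tilde B(a_s))$, with $\tilde B$ a Brownian motion and $a_s=(e^{2s}-1)/2\ge e^s-1\ge s$. Before the passage,

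$$\tilde B(a_s)<x'-x+x'(e^s-1)\le\eta+ca_s .$$

By the reflection formula, the density of $\max_{a\le s}(\tilde B(a)-ca)$ is at most $\sqrt{2/(\pi s)}+2c$. So $P(\zeta>s)\le\eta(\sqrt{2/(\pi s)}+2c)$, and integration gives

$$E\min(\zeta,T)\le\big(G\sqrt{8T/\pi}+O(\sqrt T)\big)Y=O(Y). \tag{9}$$

*Distant levels.* For $x\in[r_-,r_+]$, let $f_x$ be the law, modulo $T$, of the passage time from $x$ to $b_-$. We claim that

$$f_x-u\ \text{ has a density bounded by }O(1). \tag{10}$$

By Girsanov's formula, the passage density at time $s$ from any $z<b_-$ is at most

$$e^{(z^2+s)/2}\,\frac{b_--z}{\sqrt{2\pi s^3}}\,e^{-(b_--z)^2/(2s)}.$$

This is $O(1)$ for $z=x$ and $s\le1/2$. At $s=1/2$ it is $O(1)$ uniformly in $z$, so the Markov property extends the bound to all later times.

First passage densities of regular one-dimensional diffusions are unimodal (Rösler 1980). Our density therefore has total variation $O(1)$. Its sum over a grid of spacing $T$ is then $1/T+O(1)$, which proves (10).

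### A.3 Phase of the next spike

Start from a spike whose phase has law $\rho'$. Let $S$ be the first later time at which $Z=b_-$, and $q$ its law modulo $T$. With $\delta_s$ a point mass,

$$q-u=(\rho'-u)*(f_{r_-}-u)+\int\rho'(ds)\,\delta_s*(f_{r(s)}-f_{r_-}).$$

By (10), $f_{r_-}-u$ has total variation norm $O(T)$. The first term thus has norm $O(TY')=O(TY)$.

A path from $r_-$ to $b_-$ must cross $x=r(s)$. If $\zeta$ is the time this takes, the strong Markov property gives

$$f_x-f_{r_-}=E\big[(\delta_0-\delta_\zeta)*(f_x-u)\big].$$

An arc and its translate by $\zeta$ differ on a set of length at most $2\min(\zeta,T)$. By (9) and (10), the second term also has norm $O(TY)$. Hence $\|q-u\|=O(TY)$.

Now continue $Z$ after $S$ without reset, and let $\zeta$ be its passage time from $b_-$ to $b_+$. This time is independent of $S$, and the next spike occurs in $[S,S+\zeta]$. If that spike falls in an arc $I$, then $S$ falls in $I-[0,\zeta]$, an arc of length at most $|I|+\min(\zeta,T)$. Since the phase of the spike again has law $\rho'$,

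$$T\rho'(I)\le|I|+E\min(\zeta,T)+O(TY).$$

Applying this to all arcs and their complements gives $Y'\le E\min(\zeta,T)+O(TY)$. With (8) and (9),

$$Y\le\big(H+G\sqrt{8T/\pi}+O(\sqrt T)\big)Y .$$

Division by $Y>0$ proves Theorem 1.

## B The noise received around a spike

From now on $\|g\|$ is the $L^2$ norm. For a current $g$, define

$$\xi_i(g)=\int g\,dW_i,\qquad \phi_g(t)=\int_{-\infty}^te^{-(t-s)}g(s)\,ds .$$

Thus $\phi_g$ is the depolarization produced by $g$. The standard normal tail is denoted by $Q$, and $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

In this appendix the neuron $i$ is drawn uniformly at random and its index is omitted. The event $A(a,d)$ that it fires in $(a,d]$ has probability at most $\nu(d-a)$, by (4).

### B.1 Monotonicity

If $g$ is supported in $[a,d]$ and $\phi_g\ge0$ on $[a,d]$, then

$$P\big(\xi(g)<-x\|g\|,\ A(a,d)\big)\le Q(x)\,\nu(d-a). \tag{11}$$

To prove this, fix the neuron, $\mathcal F_a$, the other noises, and the part of its own noise after $a$ that is orthogonal to $\xi(g)$. Until its first spike after $a$, the neuron receives the input it would receive if it were silenced. That input does not depend on $\xi(g)$. Increasing $\xi(g)$ adds a positive multiple of $\phi_g$ to the potential of the silenced neuron. The indicator of $A(a,d)$ is therefore nondecreasing in the Gaussian variable $\xi(g)$. A nondecreasing and a nonincreasing function of one variable have nonpositive covariance, and averaging gives (11).

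### B.2 Summation over time scales

Fix $\Delta\le1$ and put

$$A=A(0,\Delta),\qquad p=\nu\Delta,\qquad \ell=1+\max(0,\log(1/p)),\qquad \|X\|_A^2=E[X^2;A]/p .$$

If $P(X>x,A)\le kp\,e^{-x^2/2}$ for all $x\ge0$, with $k\ge1$, then

$$\|X_+\|_A^2\le\int_0^\infty\min(1,ke^{-z/2})\,dz=2+2\log k. \tag{12}$$

The Gaussian tail alone therefore gives, for every $g$ and also for general units,

$$\|\xi(g)\|_A\le\sqrt{2\ell}\,\|g\| . \tag{13}$$

To remove the logarithm we use a chaining argument. Let $v_L=(1-e^{-2L})/2$ and

$$g_L(t)=v_L^{-1}e^{t-\Delta}\,\mathbf 1_{[\Delta-L,\Delta]}(t).$$

For $0\le s\le L$, we have $\phi_{g_L}(\Delta-s)=\sinh(L-s)/\sinh L$, which increases with $L$. Hence (11) applies to $g_{L'}-g_L$ on $[\Delta-L',\Delta]$ whenever $L'>L$. Moreover,

$$\|g_L\|^2=v_L^{-1},\qquad \|g_{L'}-g_L\|^2=v_L^{-1}-v_{L'}^{-1}\le v_L^{-1}-2\le 1/L .$$

Take $L\ge\Delta$ and $L_j=16^jL$. Then, in mean square,

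$$\xi(g_L)=\xi(g_\infty)-\sum_{j\ge0}\xi(g_{L_{j+1}}-g_{L_j}).$$

Since $A\subset A(\Delta-L_{j+1},\Delta)$, the negative part of the $j$th summand, once normalized, obeys (12) with $k=8L_j/\Delta$. The first term is bounded by (13). We obtain

$$\begin{aligned}\|\xi(g_L)_+\|_A&\le2\sqrt\ell+\frac1{\sqrt L}\sum_{j\ge0}4^{-j}\sqrt{2+2\log(8\cdot16^jL/\Delta)}\\&\le2\sqrt\ell+\frac43\sqrt{\frac{8.01+2\log(L/\Delta)}{L}} .\end{aligned} \tag{14}$$

The last step is Jensen's inequality, since $j$ has mean $1/3$ under the weights $\frac344^{-j}$.

### B.3 Step and sinusoid

For a current $g$ supported in $[0,\Delta]$ with $\phi_g\ge0$ there, integration of (11) gives

$$\|\xi(g)_-\|_A^2\le\|g\|^2/2 . \tag{15}$$

The step $\mathbf 1=\mathbf 1_{[0,\Delta]}$ differs from $v_\Delta g_\Delta$ by at most $\Delta^{3/2}$ in norm, and $v_\Delta\le\Delta$. Eqs. (13) and (14) give $\|\xi(\mathbf 1)_+\|_A\le3.78\sqrt\Delta+4\Delta\sqrt\ell$. With (15), as $\Delta\to0$ at fixed $\nu$,

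$$\|\xi(\mathbf 1)\|_A^2\le(14.8+o(1))\Delta . \tag{16}$$

For the sinusoid, take $\Delta=\pi/\Omega$ and $h_0=(\Omega\cos\Omega t+\sin\Omega t)\mathbf 1_{[0,\Delta]}$. Then $\phi_{h_0}=\sin\Omega t$ on $[0,\Delta]$, and $\|h_0\|^2=\pi^2/(2\Delta)+\Delta/2$. Let

$$\kappa=\frac{\sinh4\Delta}{\sinh3\Delta}=\frac43+O(\Delta),\qquad g=\kappa g_{4\Delta}-h_0 .$$

Since $\kappa\phi_{g_{4\Delta}}\ge1$ on $[0,\Delta]$, we have $\phi_g\ge0$ on $[-3\Delta,\Delta]$. Since $\phi_{h_0}(\Delta)=0$, the currents $h_0$ and $g_{4\Delta}$ are orthogonal, so $\|g\|^2=(\pi^2/2+4/9)/\Delta+O(1)$.

Write $\xi(h_0)=\kappa\xi(g_{4\Delta})-\xi(g)$. We bound the first term by (14), and the second by (11) and (12) with $k=2$. This gives

$$\|\xi(h_0)_+\|_A\le(2.92+4.27)/\sqrt\Delta+O(\sqrt\ell).$$

Since $7.19^2+3\pi^2/4<60$, Eq. (15) yields, with an absolute implied constant,

$$\|\xi(h_0)\|_A^2+\|h_0\|^2\le60/\Delta+O(\ell). \tag{17}$$

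The same bounds hold in any translated window.

## C Information in the spike trains

Adding the signal amounts to shifting each $W_i$. By the Cameron-Martin formula, it multiplies probabilities by $\prod_i\Lambda_i$, where

$$\Lambda_i=\exp\big(\epsilon\xi_i(h)-\epsilon^2\|h\|^2/2\big).$$

We use a standard property of communication protocols (see Braverman et al 2016, Barnes et al 2019). Let some *sources* be independent of each other and of an initial $\sigma$-field. Suppose that finitely many *messages* are produced in a fixed order. Each is a function of one prescribed source, the initial $\sigma$-field and the earlier messages. Then the sources remain independent given the initial $\sigma$-field and all the messages. This follows by induction, because conditioning a product law on a function of one coordinate changes only that factor.

### C.1 Proof of Theorem 2

We multiply the signal by $\sqrt{1+\Omega^2}$ and cut $[0,D]$ into windows of length $\Delta=\pi/\Omega$. In window $k$ the signal $h_k$ is a translate of $\pm h_0$. Put $\xi_{ik}=\xi_i(h_k)$.

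In this window, the noise acts through $X_{ik}(t)=\int_{k\Delta}^te^{-(t-s)}dW_i(s)$. We split this Gaussian process into its final value and an independent bridge. Because $\phi_{h_k}$ vanishes at the end of the window, $\xi_{ik}$ is orthogonal to the final value. It is therefore a function of the bridge.

The sources are the bridges. The initial $\sigma$-field is generated by $\mathcal F_0$ and all the final values. We cut each window into slots shorter than $\delta_0$. The messages are the spike times of each neuron in each slot, and its potential at the end of each window. The input during a slot is determined by earlier messages and the initial $\sigma$-field, so the property above applies.

Let $\mathcal B$ be the resulting $\sigma$-field and $\eta_{ik}=E[\xi_{ik}|\mathcal B]$. For distinct pairs of indices, conditional independence gives $E[\eta_{ik}\eta_{jl}]=E[\xi_{ik}\xi_{jl}]=0$. As $R$ is $\mathcal B$-measurable, the Cauchy-Schwarz inequality gives, for the original signal,

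$$(1+\Omega^2)\Big(\frac{dE_\epsilon R}{d\epsilon}\Big)^2_{\epsilon=0}=\mathrm{Cov}\Big(R,\sum_{i,k}\eta_{ik}\Big)^2\le\mathrm{Var}\,R\ \sum_{i,k}E\eta_{ik}^2 . \tag{18}$$

Fix $(i,k)$, and let $A$ be the event that neuron $i$ fires in window $k$. Let $\mathcal G$ be generated by the initial $\sigma$-field and all the other sources. Outside $A$, no message depends on the bridge $(i,k)$. Indeed, the neuron is silent, and its potential at the end of the window involves $X_{ik}$ only through its final value.

Hence $\mathcal B$ is contained in the $\sigma$-field $\mathcal H$ that reveals $\mathcal G$, whether $A$ occurs, and the whole source if it does. With $q=P(A^c|\mathcal G)$,

$$E\eta_{ik}^2\le E\big[E[\xi_{ik}|\mathcal H]^2\big]=E[\xi_{ik}^2;A]+E\frac{E[\xi_{ik}\mathbf 1_{A^c}|\mathcal G]^2}{q},$$

where $0/0=0$. The numerator is a squared conditional covariance, so it is at most $\|h_0\|^2q(1-q)$. The last term is thus at most $\|h_0\|^2P(A)$.

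Summing over neurons and over the $D/\Delta$ windows, Eq. (17) gives

$$\sum_{i,k}E\eta_{ik}^2\le N\nu D\,\big(60\,\Omega/\pi+O(\ell)\big).$$

Since $60/\pi<20$ and $\ell=O(\log(2+\Omega/\nu))$, Eq. (18) proves (6).

### C.2 Proof of Theorems 3(a) and 4(a)

Here $\Delta\to0$, and error terms depend only on $\Delta$, $\epsilon$ and $\nu$. The sources are the noises on $[0,\Delta]$, the initial $\sigma$-field is $\mathcal F_0$, and the messages are the spike times alone. We define $\mathcal B$ as above, and likewise $A$, $\mathcal G$, $\mathcal H$ and $q$ for each neuron. The argument up to Eq. (19) applies to general units.

By conditional independence, the likelihood ratio on $\mathcal B$ is $\prod_iE[\Lambda_i|\mathcal B]$. Let $\psi(x)=x-1-\log x$, a nonnegative convex function. The Kullback-Leibler divergence $\mathcal K=\mathrm{KL}(P_0\|P_\epsilon)$ on $\mathcal B$ satisfies

$$\mathcal K=\sum_iE\,\psi(E[\Lambda_i|\mathcal B])\le\sum_i\Big(E[\psi(\Lambda_i);A]+E[q\,\psi(1+x)]\Big),$$

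where $1+x=E[\Lambda_i\mathbf 1_{A^c}|\mathcal G]/q$. We have used Jensen's inequality and $\mathcal B\subset\mathcal H$.

For the first term, put $z=\log\Lambda_i=\epsilon\xi_i(\mathbf 1)-\epsilon^2\Delta/2$. Then $\psi(\Lambda_i)\le\frac12z^2e^{|z|}$. When $|\xi_i(\mathbf 1)|\le\Delta^{1/4}$, we have $e^{|z|}=1+o(1)$. The remaining Gaussian tail contributes $o(\Delta^2)$.

For the second term, the Cauchy-Schwarz inequality gives $qx^2\le(1-q)(e^{\epsilon^2\Delta}-1)$. If $q\ge\sqrt\Delta$, then $x=o(1)$ and

$$q\,\psi(1+x)\le(1+o(1))(1-q)\,\epsilon^2\Delta/2 .$$

If $q<\sqrt\Delta$, the same bound follows from $q\,\psi(1+x)\le E\psi(\Lambda_i)=\epsilon^2\Delta/2$. Adding the terms, we find

$$\mathcal K\le(1+o(1))\,\tfrac12\epsilon^2N\nu\Delta\,\big(\|\xi(\mathbf 1)\|_A^2+\Delta\big). \tag{19}$$

A test with both errors at most $1/4$ requires $\mathcal K\ge\frac12\log3>0.549$, by the data processing inequality.

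For the networks (3), Eqs. (16) and (19) give $\mathcal K\le8\epsilon^2N\nu\Delta^2$ for small $\Delta$. At $\Delta=0.26/(\epsilon\sqrt{N\nu})$ this is below $0.541$, which proves Theorem 3(a).

For general units we use (13) instead. At $\Delta=1/(\epsilon\sqrt{N\nu\log N})$ we have $\ell\sim\frac12\log N$, so $\mathcal K\le\frac12+o(1)$. This proves Theorem 4(a).

## D Two detectors

Both detectors count independent neurons that fire in a given interval, with probability $p_0$ without the step and $p_\epsilon$ with it. Suppose that $p_0\to0$, $Np_0\to\infty$ and

$$\liminf\ (p_\epsilon-p_0)\sqrt{N/p_0}\ \ge1.38 . \tag{20}$$

We declare a step when the count exceeds $Np_0+0.69\sqrt{Np_0}$. By the central limit theorem and the monotonicity of binomial laws, both errors are asymptotically at most $Q(0.69)<1/4$. It remains to check (20).

### D.1 Uncoupled neurons

Choose the constant drive $\mu$ that gives rate $\nu$. The stationary density is smooth near threshold, where it vanishes with slope $-2\nu$ (BH, Section 3.2). The probability of starting within $x$ of threshold is thus $F(x)=\nu x^2+O(x^3)$.

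A neuron starting at $\theta-x$ fires by time $\Delta$ exactly when $x\le X$, where

$$X=\max_{t\le\Delta}\Big[\int_0^te^sdW(s)-(\theta-\mu)(e^t-1)\Big].$$

In every $L^k$ norm with $k<\infty$, we have $X=\max_{t\le\Delta}W(t)+O(\Delta)$ and $\Lambda=1+\epsilon W(\Delta)+O(\Delta)$, taking $W(0)=0$. The reflection principle gives

$$E\big[(\max_{t\le1}W)^2\big]=1,\qquad E\big[W(1)(\max_{t\le1}W)^2\big]=\tfrac43\sqrt{2/\pi}.$$

Therefore

$$p_0=EF(X)\sim\nu\Delta,\qquad p_\epsilon-p_0=E[(\Lambda-1)F(X)]\sim\tfrac43\sqrt{2/\pi}\;\epsilon\nu\Delta^{3/2}.$$

At $\Delta=1.3/(\epsilon\sqrt{N\nu})$, the limit in (20) is $1.3\cdot\frac43\sqrt{2/\pi}>1.38$. This proves Theorem 3(b).

### D.2 Shunting rhythm

Let the period be $T=1.5/(\epsilon\sqrt{N\nu\log N})$. The interval $[0,2T]$ contains a complete cycle, and we count the neurons that fire in it. We measure time and $W$ from the start of this cycle.

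With a constant drive $\mu\ge V_r$, a neuron first fires when $X(t)=\int_0^te^{-(t-s)}dW(s)$ reaches the nonincreasing curve

$$\beta(t)=\theta-V_r-(\mu-V_r)(1-e^{-t}).$$

Let $A$ be the event that this happens within the cycle. Its probability $p_0$ is continuous in $\mu$. It is $o(T)$ at $\mu=V_r$ and tends to $1$ as $\mu\to\infty$. We can therefore choose $\mu$ so that $p_0/(1-p_0)=\nu T$.

After each spike the neuron restarts from $V_r$ with less time left in the cycle, so it fires again with probability at most $p_0$. Its mean number of spikes per cycle is then at most $\nu T$. As the phase is uniform, condition (4) holds.

Since $p_0\ge P(X(T)\ge\beta(T))$, Gaussian tail asymptotics give

$$\beta(T)\ge(1-o(1))\sqrt{2T\log(1/p_0)} .$$

The martingale $e^tX(t)$ is at least $\beta(T)$ at the first spike. By optional stopping, $E[e^TX(T);A]\ge p_0\beta(T)$. The difference $W(T)-e^TX(T)$ is Gaussian with variance $O(T^3)$, so by (13) it changes this expectation by $O(p_0T^{3/2}\sqrt{\log(1/p_0)})$.

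Using $\Lambda\ge1+\epsilon W(T)-\epsilon^2T/2$, we obtain

$$p_\epsilon-p_0\ge(1-o(1))\,\epsilon p_0\sqrt{2T\log(1/p_0)} .$$

Finally, $p_0\sim\nu T$ and $\log(1/p_0)\sim\frac12\log N$. The left side of (20) is thus at least $\epsilon T\sqrt{N\nu\log N}=1.5$. This proves Theorem 4(b).
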